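# Learning Overlapping and Correlated Communities from Their Empty Intersections: Identifiability, Algorithm and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communities are usually identified through pure nodes, a Dirichlet prior, or sufficiently scattered memberships. We show that their estimation rate is governed by a different feature: which sets of communities have no common member. We study the mixed-membership stochastic blockmodel with $n$ nodes, degree parameter $d$ and an invertible connectivity matrix. The membership distribution is unknown and arbitrarily correlated, and has a continuous component on each maximal overlap pattern. For a fixed number $k$ of communities and connectivities in $(0,1)$, we prove a local minimax dichotomy. Connectivities among *undominated* communities can be estimated at the rate $(nd)^{-1/2}$, as if all memberships were known, whenever $d$ exceeds a constant weak recovery threshold. That threshold is zero for almost every connectivity matrix. A *dominated* community forces an error of at least $d^{-1/2}$ up to logarithms, for $d\ge1$, even with linearly many pure nodes. We also give a linear-algebraic algorithm that recovers every community of combinatorial order at most $r$. For smoothed, polynomially conditioned models with bounded $r$, it needs time, nodes and degree polynomial in $k$, even when every node belongs to half of the communities.

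## 1. Introduction

Members of a network often belong to several communities, and these affiliations are correlated. In a sparse network each node has too few edges for its own memberships to be estimated well. One may still hope that the community structure becomes ever clearer as nodes are added, without any parametric model of the correlations. This paper determines when that happens at the parametric rate.

### 1.1. MMSB with an unknown membership distribution

Let $k\ge2$ and let $\Delta\subset\mathbb R^k$ be the probability simplex. In the mixed-membership stochastic blockmodel (MMSB) of Airoldi et al. (2008), memberships $m_1,\dots,m_n$ are drawn independently from a law $\mu$ on $\Delta$. Given these, undirected edges appear independently with
$$\Pr(A_{uv}=1)=\rho\,m_u^\top Bm_v,\qquad \rho=d/n\le1. \tag{1}$$
Throughout, $B\in[0,1]^{k\times k}$ is symmetric and invertible, every community has positive mass, and $k$ and $\rho$ are known. Write $\Sigma=\mathrm E[mm^\top]$, so that $\Sigma\mathbf 1=\mathrm E\,m$.

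The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the operator norm. Errors are measured after the best relabelling of the communities. A model $(B',\mu')$ is *$\varepsilon$-close* to $(B,\mu)$ if $\|B'-B\|\le\varepsilon$ and the Wasserstein distance $W_1(\mu',\mu)$ is at most $\varepsilon$.

An oracle that sees all memberships cannot estimate $B$ faster than $(nd)^{-1/2}$. We call this the *oracle rate*.

### 1.2. Geometric and moment methods

Spectral methods locate the communities through pure nodes (Mao et al., 2021; Jin et al., 2024). The tensor method of Anandkumar et al. (2014) counts 3-stars and assumes that $\mu$ is Dirichlet. Their error bounds are of order $d^{-1/2}$ up to logarithms, and so do not vanish at bounded degree. Noskov & Panov (2023) reach the oracle rate in dense networks with linearly many pure nodes, under further conditions.

Minimum-volume simplices offer another route (Rubin-Delanchy et al., 2017). Huang & Fu (2019), our starting point, count 2-stars ending at a few reference nodes to obtain a linear image of the memberships. They show that its smallest enclosing simplex identifies correlated communities without pure nodes, provided the memberships are sufficiently scattered. Their guarantee concerns exact moments. Without pure nodes, their algorithm is shown only to reach a stationary point.

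At bounded degree, Abbe et al. (2023) use eigenvector-weighted stars to estimate consistently the part of a graphon above the Kesten–Stigum threshold. This does not single out the communities. Sparsity has been used to identify subspaces and simplices from exact or slightly perturbed points (Vidal et al., 2005; Ge & Zou, 2015; Abdolali & Gillis, 2021). A bounded-degree network supplies no such points.

### 1.3. This paper

We keep the plan of Huang & Fu, graph moments followed by geometry. In place of the convex hull of the memberships we use the polynomials that vanish on them. If no node belongs to all the communities in a set $T$, then $\prod_{j\in T}m_j=0$. Star counts detect such identities at any noise level.

Say that $j$ *dominates* $i$ if every set of communities that contains $i$ and has common members still has common members after $j$ is added. Assuming that $\mu$ has a continuous component on each maximal overlap pattern, we prove three results.

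- **A dichotomy (Theorem 3).** Fix $k$ and let $B$ have entries in $(0,1)$. Above the weak recovery threshold $d^*$, the undominated block of $B$ can be estimated at the oracle rate. At a fixed degree $d\ne d^*$, all of $B$ can be estimated at rate $n^{-1/2}$, locally uniformly, *if and only if* $d>d^*$ and no community is dominated. Pure nodes and sufficient scattering are neither necessary nor sufficient.
- **The moments required (Theorem 1).** Each community has a combinatorial order $r_i$. Stars with $2r_i$ leaves identify it. Densities of subgraphs with maximum degree below $r_i$ do not.
- **An algorithm (Theorem 2).** Given preliminary node features that are weakly correlated with the memberships, four eigendecompositions recover every community of order at most $r$, with cost $k^{O(r)}$ per node and edge. The overlap patterns need not be known, and there may be exponentially many of them.

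To our knowledge, no polynomial rate in $n$ was previously known at bounded degree for mixed memberships with a nonparametric $\mu$.

Several tools are borrowed. Weighted stars come from Abbe et al. (2023), and the rank condition in Proposition 1(ii) from Bickel et al. (2011). Vanishing polynomials underlie the method of Vidal et al. (2005). Recovering hidden coordinates from a Lie algebra follows Kayal (2012). Bruns & Gubeladze (1996) proved that a simplicial complex is determined by its face ring, and domination is the notion used by Barmak & Minian (2012). Our lower bounds use moment matching (Lepski et al., 1999) and posterior samples. Mossel et al. (2024) use the latter to relate weak recovery to detection.

## 2. A Graph Moment Construction for Sparse Networks

Take disjoint node sets $\mathcal S_0$ and $\mathcal S_1$, of sizes $n_0$ and $n_1$. Stars will have their centers in $\mathcal S_0$ and their leaves in $\mathcal S_1$. A few reference nodes would meet too few edges, so we weight a large set.

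**Definition 1 (probe).** A *probe* is a map $\phi:\mathcal S_1\to\mathbb R^k$ with $n_1^{-1}\sum_u\|\phi(u)\|^2\le1$, computed without using any edge that touches $\mathcal S_0$. Put
$$\Xi=[\xi_1,\dots,\xi_k]=\frac1{n_1}\sum_{u\in\mathcal S_1}\phi(u)\,m_u^\top B .$$
The *strength* of the probe is $\sigma=\sigma_{\min}(\Xi)$.

Note that $\|\xi_i\|\le1$. For $v\in\mathcal S_0$, define the weighted $p$-star counts
$$\hat Y_{p,v}=\frac1{(\rho n_1)^p}\sum_{\substack{u_1,\dots,u_p\in\mathcal S_1\\ \text{distinct}}}\ \bigotimes_{l=1}^pA_{u_lv}\,\phi(u_l),\qquad \hat Y_p=\frac1{n_0}\sum_{v\in\mathcal S_0}\hat Y_{p,v}.$$
With $\hat y_v=\hat Y_{1,v}$, the edges inside $\mathcal S_0$ give one more statistic,
$$\hat Z=\frac1{\rho n_0^2}\sum_{v\ne w\in\mathcal S_0}A_{vw}\,\hat y_v\hat y_w^\top .$$

**Lemma 1.** *Given the probe and all memberships, the tensors $\hat Y_{p,v}$ are independent over $v$, and $\mathrm E\hat y_v=\Xi m_v$. Moreover,*
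$$\|\mathrm E\hat Y_{p,v}-(\Xi m_v)^{\otimes p}\|\le\frac{p^2}{n_1},\qquad \mathrm E\|\hat Y_{p,v}-\mathrm E\hat Y_{p,v}\|^2\le\sum_{q=1}^p\Big(\frac{p^2}{\rho n_1}\Big)^q .$$

Thus $\hat Y_p$ estimates $Y_p=\mathrm E(\Xi m)^{\otimes p}$. Noise in the probe only changes $\Xi$, so a weak correlation with the memberships is enough. To say when such a correlation is available, let
$$\Omega_n(d)=\min_{\|a\|=1}\ \max_\psi\ \mathrm E\Big|\frac1n\sum_u\psi_u(A)\,a^\top m_u\Big|,$$
where $\psi$ maps graphs to $[-1,1]^n$. Randomizing $\psi$ does not increase the maximum, so deleting edges at random shows that $\Omega_n$ is nondecreasing in $d$. The *weak recovery threshold* is
$$d^*=\inf\{d>0:\liminf_n\Omega_n(d)>0\}.$$
This definition asks for a nontrivial correlation in every direction $a$.

**Proposition 1.** *Suppose $\gamma_1=\lambda_{\min}(\Sigma)>0$. The following probes exist, with $n_0$ and $n_1$ proportional to $n$.*

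*(i) (Spectral.) For an absolute constant $C$ and $d\ge C(\sigma_{\min}(B)\gamma_1)^{-2}$, a polynomial-time probe on half of the nodes has $\sigma\ge\frac12\sigma_{\min}(B)\sqrt{\gamma_1/k}$ with probability at least $1-C/(n\gamma_1^2)$.*

*(ii) (Paths.) Suppose the vectors $(\Sigma B)^l\Sigma\mathbf 1$, $0\le l<k$, are linearly independent. For each $\mu$ this holds for Lebesgue-almost every $B$. Then for any $d_0>0$, a linear-time probe has $1/\sigma=O_P(1)$.*

*(iii) (General.) For any $d_0>d^*$, some probe has $1/\sigma=O_P(1)$.*

*In (ii) and (iii), $k$ is fixed. The bounds there are uniform over $d_0\le d\le n$ and over all $\varepsilon$-close models, for some $\varepsilon>0$.*

The first two probes use no knowledge of $(B,\mu)$. The third is an exhaustive search that depends on the center of the neighborhood. It serves only to locate the statistical threshold.

## 3. Identifiability from Empty Intersections

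### 3.1. Geometric interpretation

Let $k=3$, and let each node split its membership nearly equally between two communities. The memberships then fill three short segments around the midpoints of the sides of $\Delta$. They are far from sufficiently scattered, and their smallest enclosing triangle has about a quarter of the correct area. Yet the three lines through the segments determine $\Delta$.

In high dimension there are too many faces to find one at a time. We ask instead which infinitesimal linear maps preserve the union of their spans. Rescaling a community always does. Moving vertex $i$ toward vertex $j$ does so only if $j$ dominates $i$. The undominated communities are therefore the common eigenvectors of these maps.

### 3.2. Identifiability

The *overlap complex* of $\mu$ is
$$\mathcal K=\{T\subseteq[k]:\ \mu(m_j>0\text{ for all }j\in T)>0\},$$
where $m_j$ here denotes a coordinate of $m$. We call $\mu$ *regular* if, for every maximal $T\in\mathcal K$, its restriction to the face $\{m\in\Delta:\operatorname{supp}m=T\}$ has a nonzero absolutely continuous part. This is automatic when $|T|=1$. The continuous part may occupy an arbitrarily small portion of the face.

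**Definition 2 (order).** A set $T$ *separates $i$ from $j$* if $T\cup\{i\}\in\mathcal K$ and $T\cup\{j\}\notin\mathcal K$. The *order* of community $i$ is
$$r_i=1+\max_{j\ne i}\ \min\{|T|:T\text{ separates }i\text{ from }j\}.$$
Let $F_r=\{i:r_i\le r\}$.

Community $i$ is dominated exactly when $r_i=\infty$. Otherwise $2\le r_i\le k$. Some examples follow.

- Suppose the communities form disjoint pairs, no node belongs to both members of a pair, and all other combinations occur. The partner of $j$ separates every other $i$ from $j$, so all orders equal 2. Every node may belong to $k/2$ communities.
- If $\mathcal K$ consists of all sets of size at most $s<k$, all orders equal $s+1$.
- Fix $a,c>0$. Let $\mathcal K$ be generated by $q$ independent uniform $s$-subsets, with $k^2\le q\le k^c$ and $s\le k^{1-a}$. With probability tending to one as $k\to\infty$, all orders are at most $\lceil(c+2)/a\rceil+1$.
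- If a positive fraction of nodes belong to all communities, as under a Dirichlet or logistic normal law, every community is dominated.

For a multi-index $\alpha$ with $|\alpha|=r$, let $\omega_\alpha$ be the unit symmetric tensor associated with the monomial $m^\alpha$. Put
$$U=\operatorname{span}\{\omega_\alpha:\operatorname{supp}\alpha\in\mathcal K\}=\operatorname{span}\{m^{\otimes r}:m\in\Delta,\ \operatorname{supp}m\in\mathcal K\},$$
$$\gamma_r=\min\{\mathrm E\langle\omega,m^{\otimes r}\rangle^2:\ \omega\in U,\ \|\omega\|=1\}.$$
Regularity gives $\gamma_r>0$ for all $r$, because a homogeneous polynomial that vanishes on a positive-measure subset of a face vanishes on its span. Hence $Y_{2r}$, viewed as a $k^r\times k^r$ matrix, has range $\Xi^{\otimes r}U$. Let $P$ be the orthogonal projector onto this range.

For a $k\times k$ matrix $X$, let $D_X$ be the sum of the $r$ operators $I\otimes\cdots\otimes X\otimes\cdots\otimes I$. Define
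$$\mathfrak g=\{X:(I-P)D_XP=0\},$$
and let $\Pi$ be the orthogonal projector onto $\mathfrak g$. With $E,E'$ ranging over the $k^2$ matrix units $E_{ji}=e_je_i^\top$, put
$$Q=\sum_{E,E'}[\Pi E,\Pi E']^\top[\Pi E,\Pi E'],\qquad [X,X']=XX'-X'X. \tag{2}$$

**Lemma 2.** *Let $r\ge2$, and let $\Xi$ be invertible with condition number $\kappa$.*

*(i) The space $\mathfrak g$ consists of the matrices $\Xi W\Xi^{-1}$ with $W_{ji}=0$ whenever a set of size less than $r$ separates $i$ from $j$. For every $X$,*
$$\|(I-P)D_XP\|\ge\frac{\operatorname{dist}(X,\mathfrak g)}{k\kappa^{r+1}}.$$

*(ii) The kernel of $Q$ is $\operatorname{span}\{\xi_i:i\in F_r\}$. Its nonzero eigenvalues are at least $1/(k\kappa^6)$.*

For the negative results we push vertex $i$ away from vertex $j$:
$$V=I+t(e_i-e_j)e_i^\top,\qquad B^{(t)}=V^\top BV. \tag{3}$$
This changes only row and column $i$ of $B$. For small $t>0$ we have $\|B^{(t)}-B\|\ge t\,\sigma_{\min}(B)$.

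**Theorem 1.** *Let $r\ge2$, and consider regular laws $\mu$ and invertible matrices $\Xi$.*

*(a) The moments $Y_1,Y_2,Y_{2r}$ determine the set $\{\xi_i:i\in F_r\}$, without knowledge of $\mathcal K$.*

*(b) Suppose $r_i>r$ and $B$ has entries in $(0,1)$. For some $j\ne i$ and all small $t>0$, there is a regular $\mu'$ with complex $\mathcal K$ such that $(\Xi V,\mu')$ has the same $Y_1,\dots,Y_r$ as $(\Xi,\mu)$. Moreover, $(B^{(t)},\mu')$ and $(B,\mu)$ give the same density $\mathrm E\prod_{uv\in H}A_{uv}$ to every graph $H$ of maximum degree at most $r$.*

## 4. Algorithm

Lemma 2 turns directly into a procedure. It has no non-convex search and no parameter other than $r$.

> **Algorithm 1: Communities from empty intersections**
>
> **Input:** adjacency matrix $A$, probe $\phi$, order $r$. Set $\theta=n^{-1/4}$.
>
> 1. Compute $\hat Y_1,\hat Y_2,\hat Y_{2r}$ and $\hat Z$.
> 2. Let $\hat P$ project onto the eigenspaces of $\hat Y_{2r}$ with eigenvalue above $\theta$.
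> 3. Let $\hat\Pi$ project onto the eigenspaces of the quadratic form $X\mapsto\|(I-\hat P)D_X\hat P\|^2$ with eigenvalue at most $\theta$.
> 4. Form $\hat Q$ from $\hat\Pi$ as in (2). Let $\hat P_0$ project onto its eigenspaces with eigenvalue at most $\theta$, and let $f=\operatorname{rank}\hat P_0$.
> 5. Draw a standard Gaussian $k\times k$ matrix $G$. Let $w_1,\dots,w_f$ be eigenvectors of $\hat P_0\hat\Pi(G)\hat P_0$ for its $f$ eigenvalues of largest modulus.
> 6. Let $\hat\Xi$ have columns $w_l/(w_l^\top\hat Y_2^{-1}\hat Y_1)$.
>
> **Return** $\hat B=\hat\Xi^\top\hat Y_2^{-1}\hat Z\hat Y_2^{-1}\hat\Xi$. If $f=k$, also return $\hat m_v=\hat\Xi^{-1}\hat y_v$.

Write $B_F$ for the principal submatrix of $B$ on a set $F$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $2\le r\le k$ and $\delta\in(0,1)$. Condition on the probe and on the memberships outside $\mathcal S_0$, and put*
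$$\Lambda=\max\{k,\ 1/\delta,\ 1/d,\ n/n_0,\ n/n_1,\ 1/\sigma,\ 1/\gamma_1,\ 1/\gamma_r\}.$$
*If $n\ge\Lambda^{Cr}$, then with probability at least $1-\delta$ we have $f=|F_r|$ and, after relabelling,*
$$\|\hat B-B_{F_r}\|\le\frac{\Lambda^{Cr}}{\sqrt{nd}}.$$
*If $F_r=[k]$ and a nonempty group $\mathcal G\subseteq\mathcal S_0$ is fixed in advance, then with the same probability*
$$\Big\|\frac1{|\mathcal G|}\sum_{v\in\mathcal G}(\hat m_v-m_v)\Big\|\le\frac{\Lambda^{Cr}}{\sqrt{|\mathcal G|\,d}}.$$
*The algorithm uses $k^{O(r)}$ arithmetic operations per node and edge, and four eigendecompositions of size at most $k^r$.*

The composition of a large group can therefore be estimated even when that of each member cannot.

A small perturbation of the weights keeps $\gamma_r$ polynomially large. Call $\mu$ *$\beta$-smoothed*, for $0<\beta\le1$, if it is generated as follows. Draw a nonempty support $T$ and weights $a\in[0,1]^T$ from an arbitrary joint law. Add independent uniform $[0,\beta]$ variables to the weights on $T$, and normalize their sum to one.

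**Corollary 1.** *Fix $r\ge2$ and $c\ge1$, and let $k\ge r$. Suppose that $\mu$ is $\beta$-smoothed and that each $T\in\mathcal K$ with $|T|\le r$ lies in $\operatorname{supp}m$ with probability at least $q_0$. Suppose also that $\beta,q_0,\sigma_{\min}(B)\ge k^{-c}$. There is $C'=C'(r,c)$ such that, for $n\ge d\ge k^{C'}$, Algorithm 1 with the spectral probe runs in polynomial time and achieves $\|\hat B-B_{F_r}\|\le k^{C'}/\sqrt{nd}$ with probability at least $0.99$.*

The required degree does not depend on the target accuracy, and the supports may be correlated in any way that satisfies the bound on $q_0$.

## 5. Limits of Estimation

Let $\mathcal N_\varepsilon$ be the set of regular models that are $\varepsilon$-close to $(B,\mu)$ and have the same overlap complex. The lower bounds below therefore hold even when $\mathcal K$ is known.

**Theorem 3.** *Fix a regular $\mu$ and an invertible $B$ with entries in $(0,1)$. Let $F$ be the set of undominated communities.*

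*(a) For every $d_0>d^*$ there are $\varepsilon>0$ and an estimator of $B'_F$ with error $O_P((nd)^{-1/2})$, uniformly over $(B',\mu')\in\mathcal N_\varepsilon$ and $d_0\le d\le n$. If $F\neq\emptyset$, this rate cannot be improved even when all memberships are observed.*

*(b) Suppose $j$ dominates $i\ne j$, and let $\varepsilon>0$. There is $c>0$ such that, for all large $n$ and all $0<d\le n$, the set $\mathcal N_\varepsilon$ contains two models whose graph laws are within total variation distance $0.1$. Their matrices are $B$ and $B^{(t)}$, where*
$$t\ge\frac{c\,\min\{1,\sqrt{(\log n)/d}\}}{(\log n)^2}.$$
*In both models, the pure nodes of each community have mass at least $c$.*

*(c) For fixed $d<d^*$, no estimator of the whole matrix has error $O_P(n^{-1/2})$ uniformly on any $\mathcal N_\varepsilon$, even when the membership law is known.*

*(d) The threshold $d^*$ is finite. For each $\mu$ it is zero for almost every $B$.*

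*Consequently, at a fixed $d\ne d^*$, the connectivity matrix can be estimated at rate $n^{-1/2}$ on some $\mathcal N_\varepsilon$ if and only if $d>d^*$ and no community is dominated.*

For almost every $B$, the path probe makes (a) a linear-time result at every positive degree, including degrees too small for a giant component. Part (b) shows that pure nodes, and hence sufficient scattering, do not suffice: at fixed degree, accuracy $\eta$ can require $\exp(\Omega(\eta^{-1/2}))$ nodes. The example of Section 3.1 shows that neither is necessary.

## 6. Conclusion

For regular membership laws and invertible connectivity, empty intersections decide which communities can be learned at the oracle rate. They also fix, within a factor of two, the order of the star counts needed. The guarantees assume that the intersections are exactly empty, and the lower bound for dominated communities does not apply once a parametric form is imposed on $\mu$. We have not optimized exponents or run experiments. The case $d=d^*$ and the necessity of time $k^{\Omega(r)}$ remain open.

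---

# Supplementary Material

## A. Proof of Lemma 1

Write $A_{uv}\phi(u)/(\rho n_1)=a_u+z_u$, where $a_u=\phi(u)\,m_u^\top Bm_v/n_1$ is the mean. The normalization of the probe gives
$$\sum_ua_u=\Xi m_v,\quad \sum_u\|a_u\|\le1,\quad \sum_u\|a_u\|^2\le\frac1{n_1},\quad \sum_u\mathrm E\|z_u\|^2\le\frac1{\rho n_1}.$$
The mean of $\hat Y_{p,v}$ is the sum of $a_{u_1}\otimes\dots\otimes a_{u_p}$ over tuples of distinct indices. Tuples with a repeated index have total norm at most $\binom p2/n_1$, which bounds the bias.

For the variance, expand the product and group the terms by the set $J$ of nodes that contribute a factor $z_u$. Each group is a deterministic tensor times $\prod_{u\in J}(A_{uv}-\mathrm EA_{uv})$, so different groups are orthogonal in $L^2$. There are at most $p^{|J|}$ ways to place the nodes of $J$, so the group has norm at most $p^{|J|}\prod_{u\in J}\|z_u\|$. Summing the expected squares over $1\le|J|\le p$ gives the bound. Different centers use disjoint edges and are therefore independent. ∎

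## B. Identifiability

### Proof of Lemma 2

(i) Let $R=\Xi^{\otimes r}$ and $X=\Xi W\Xi^{-1}$. Then $D_X=RD_WR^{-1}$, so $X\in\mathfrak g$ if and only if $D_WU\subseteq U$. Diagonal matrices $W$ preserve $U$. For $i\ne j$,
$$D_{E_{ji}}\,\omega_\alpha=\sqrt{\alpha_i(\alpha_j+1)}\ \omega_{\alpha-e_i+e_j}.$$

Suppose no set of size less than $r$ separates $i$ from $j$. If $\omega_\alpha\in U$ and $\alpha_i\ge1$, then $T=\operatorname{supp}(\alpha-e_i)$ has size less than $r$ and $T\cup\{i\}\in\mathcal K$. Hence $T\cup\{j\}\in\mathcal K$, and $D_{E_{ji}}$ preserves $U$.

Suppose instead that such a separating set $T$ exists. It is nonempty, since $\{j\}\in\mathcal K$. Choose a multi-index $\alpha'$ of degree $r-1$ with support $T$. Then $\omega=\omega_{\alpha'+e_i}$ lies in $U$, the tensor $\omega'=\omega_{\alpha'+e_j}$ is orthogonal to $U$, and $|\langle\omega',D_W\omega\rangle|\ge|W_{ji}|$. Therefore
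$$\|(I-P)D_XP\|\,\|R\|_2\ \ge\ \operatorname{dist}(RD_W\omega,RU)\ \ge\ \sigma_{\min}(R)\,|W_{ji}|.$$
This identifies $\mathfrak g$. The quantitative bound follows because $\operatorname{dist}(X,\mathfrak g)\le\kappa k\max|W_{ji}|$, with the maximum over the separated pairs.

(ii) If $i\in F_r$, part (i) gives $X\xi_i=W_{ii}\xi_i$ for every $X\in\mathfrak g$. All commutators then annihilate $\xi_i$.

If $i\notin F_r$, choose $j\neq i$ with $X'=\Xi E_{ji}\Xi^{-1}\in\mathfrak g$, and let $X=\Xi E_{jj}\Xi^{-1}$. Both have norm at most $\kappa$, and $[X,X']=X'$. Expand $X=\sum_E\langle X,E\rangle\,\Pi E$, and likewise $X'$. For $x=\Xi y$, the Cauchy–Schwarz inequality gives
$$\sigma_{\min}(\Xi)^2y_i^2\le\|[X,X']x\|^2\le\kappa^4\,x^\top Qx .$$
The squared distance from $x$ to $\operatorname{span}\{\xi_i:i\in F_r\}$ is at most $k\|\Xi\|_2^2\max_{i\notin F_r}y_i^2$. This proves the claim. ∎

### Proof of Theorem 1

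(a) The moment $Y_{2r}$ determines $P$, $\mathfrak g$ and $Q$. By Lemma 2, the common eigenvectors of $\mathfrak g$ in $\ker Q$ are exactly the nonzero multiples of the $\xi_i$, $i\in F_r$. Their scales are fixed by
$$Y_2^{-1}Y_1=\Xi^{-\top}\Sigma^{-1}\Sigma\mathbf 1=\Xi^{-\top}\mathbf 1, \tag{4}$$
whose inner product with each $\xi_i$ is one.

(b) Choose $j\neq i$ such that no set of size less than $r$ separates $i$ from $j$. The matrix $W=E_{ii}-E_{ji}$ is idempotent, so $V=\exp(\log(1+t)W)$. Since $D_W$ preserves $U$, so does $(V^{-1})^{\otimes r}$. Also $\mathbf 1^\top V=\mathbf 1^\top$.

Let $\mathcal C$ be the convex hull of $\{m^{\otimes r}:m\in\Delta,\ \operatorname{supp}m\in\mathcal K\}$. Its affine hull is $\{\omega\in U:\langle\omega,\mathbf 1^{\otimes r}\rangle=1\}$. The point $y=\mathrm E_\mu m^{\otimes r}$ lies in its relative interior. Otherwise a supporting hyperplane would give a nonzero $\omega\in U$ with $\langle\omega,m^{\otimes r}\rangle$ nonnegative and of mean zero, contradicting $\gamma_r>0$.

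For small $t$, the tensor $2(V^{-1})^{\otimes r}y-y$ thus lies in $\mathcal C$. It is the $r$th moment of some law $\nu$ whose supports belong to $\mathcal K$. The law $\mu'=(\mu+\nu)/2$ is regular, has complex $\mathcal K$, and satisfies $\mathrm E_{\mu'}(Vm)^{\otimes r}=y$. Contracting with $\mathbf 1$ gives the same identity at lower orders. Finally, the density of $H$ is a contraction of copies of $\rho B$ with one moment tensor of order $\deg_H(u)$ for each vertex $u$. ∎

### The random example in Section 3.2

Put $l=\lceil(c+2)/a\rceil$. A pattern contains $i$ and omits $j$ with probability at least $1/k$. With probability $1-o(1)$, every ordered pair therefore has such a pattern. Take the first one.

If $s\le l$, this pattern separates $i$ from $j$. Otherwise let $T$ be $l$ of its elements. Conditionally on this choice, each other pattern contains $T\cup\{j\}$ with probability at most $2(s/k)^{l+1}$, for large $k$. A union bound gives failure probability at most $2k^2q\,k^{-a(l+1)}\le2k^{-a}$. ∎

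## C. Analysis of Algorithm 1

### Proof of Theorem 2

Write $x\lesssim y$ for $x\le\Lambda^{Cr}y$ with an absolute $C$. Put $\zeta=(nd)^{-1/2}\lesssim n^{-1/2}$, and note that $\kappa\le\sqrt k/\sigma$. We apply Markov's inequality a bounded number of times, absorbing the factors $1/\delta$ into $\lesssim$.

**Moments.** We compare the statistics with the moments of the *realized* memberships, which obey the same vanishing identities as $\mu$. Define
$$\Sigma_0=\frac1{n_0}\sum_{v\in\mathcal S_0}m_vm_v^\top,\qquad \bar Y_p=\frac1{n_0}\sum_{v\in\mathcal S_0}(\Xi m_v)^{\otimes p},\qquad \bar Z=\Xi\Sigma_0B\Sigma_0\Xi^\top .$$
An empirical moment tensor of $m$ has mean squared error at most $1/n_0$. We may therefore assume that $\Sigma_0\succeq\gamma_1I/2$, and that $\bar Y_{2r}$ has range exactly $\Xi^{\otimes r}U$, with nonzero eigenvalues at least $\sigma^{2r}\gamma_r/2$. Lemma 1 and $d\le n$ give
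$$\|\hat Y_p-\bar Y_p\|\lesssim\zeta\qquad(p=1,2,2r).$$

Let $H=n_0^{-1}\sum_v\hat y_vm_v^\top$ and $s=n_0^{-1}\sum_v\|\hat y_v\|^2$. Lemma 1 also gives $\|H-\Xi\Sigma_0\|\lesssim\zeta$ and $s\lesssim1$. Condition on all $m_v$ and $\hat y_v$. Then the mean of $\hat Z$ is within $s/n_0$ of $HBH^\top$, and its variance is at most $2s^2/(\rho n_0^2)$. Hence $\|\hat Z-\bar Z\|\lesssim\zeta$.

As in (4), $\bar Y_2^{-1}\bar Y_1=\Xi^{-\top}\mathbf 1$. Also $\bar Y_2^{-1}\bar Z\bar Y_2^{-1}=\Xi^{-\top}B\Xi^{-1}$. Since $\|\bar Y_2^{-1}\|\lesssim1$, we obtain
$$\|\hat Y_2^{-1}\hat Y_1-\Xi^{-\top}\mathbf 1\|\lesssim\zeta,\qquad \|\hat Y_2^{-1}\hat Z\hat Y_2^{-1}-\Xi^{-\top}B\Xi^{-1}\|\lesssim\zeta. \tag{5}$$

**Projectors.** Suppose a positive semidefinite matrix has all its nonzero eigenvalues $\gtrsim1$, and perturb it by a symmetric matrix of norm $\lesssim\zeta$. For $n\ge\Lambda^{Cr}$, Weyl's inequality shows that the threshold $n^{-1/4}$ separates the perturbed zero eigenvalues from the rest. By the Davis–Kahan theorem, the resulting projectors have the correct ranks and errors $\lesssim\zeta$.

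We apply this to steps 2, 3 and 4 in turn. Lemma 2 supplies the gaps for the last two. The matrices in those steps are polynomials of degree at most four in the preceding projector, with Lipschitz constants $\lesssim1$. With $P_0$ the projector onto $\ker Q$, we get $f=|F_r|$ and
$$\|\hat P-P\|+\|\hat\Pi-\Pi\|+\|\hat P_0-P_0\|\lesssim\zeta .$$

**Eigenvectors.** Let the columns of $\Psi$ be the $\xi_i$, $i\in F_r$, followed by an orthonormal basis of $(\ker Q)^\perp$. Then $\|\Psi\|_2\le\sqrt k$ and $\|\Psi^{-1}\|_2\le1/\sigma$. The matrix $\Psi^{-1}P_0\Pi(G)P_0\Psi$ is diagonal. Its entries are $\lambda_i=(\Xi^{-1}\Pi(G)\Xi)_{ii}$ for $i\in F_r$, followed by zeros.

Each $\lambda_i$ and each difference $\lambda_i-\lambda_l$ is a linear function of $G$. It takes the value one at $\Xi E_{ii}\Xi^{-1}\in\mathfrak g$, a matrix of norm at most $\kappa$. It is therefore Gaussian with standard deviation at least $1/\kappa$. With probability at least $1-\delta/10$, all these quantities have modulus at least $g=\delta/(10k^2\kappa)$.

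In the basis $\Psi$, the matrix of step 5 is this diagonal matrix plus an error $\mathcal E$ with $\|\mathcal E\|\lesssim\zeta$. We may assume $k\|\mathcal E\|\le g/4$. By Gershgorin's theorem, exactly one eigenvalue lies within $g/4$ of each $\lambda_i$, and it is real by conjugate symmetry. All other eigenvalues have modulus at most $g/4$.

The eigenvalue equation shows that a unit eigenvector for the eigenvalue near $\lambda_i$ has norm at most $2\|\mathcal E\|/g$ outside its own coordinate. Multiplying by $\Psi$ and using the first bound in (5), we find that the columns of $\hat\Xi$ are within $\lesssim\zeta$ of the $\xi_i$, $i\in F_r$. The second bound in (5) now gives the claim for $\hat B$.

**Memberships and cost.** If $F_r=[k]$, then
$$\hat m_v-m_v=\hat\Xi^{-1}(\hat y_v-\Xi m_v)+(\hat\Xi^{-1}\Xi-I)m_v.$$
Average over $\mathcal G$ and apply Lemma 1.

To compute the star tensors at $v$, process its neighbors one at a time. A new neighbor $u$ adds to the order-$p$ tensor the $p$ insertions of $\phi(u)/(\rho n_1)$ into the previous order-$(p-1)$ tensor. This costs $k^{O(r)}$ per edge. ∎

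### Proof of Corollary 1

Let $1\le l\le r$, and let $h(m)=\langle\omega,m^{\otimes l}\rangle=\sum c_\alpha m^\alpha$ for a unit tensor $\omega$ in the order-$l$ space $U$. Then $\sum c_\alpha^2\ge1$.

Condition on the support $T$ and the weights $a$. The unnormalized membership is $x=a+\beta z$, with $z$ uniform on $[0,1]^T$. Expand $h(x)$ in products of monic Legendre polynomials in $z$. The coefficients of total degree $l$ are $\beta^lc_\alpha$ for $\operatorname{supp}\alpha\subseteq T$. The monic Legendre polynomial of degree $q$ on $[0,1]$ has norm $\big(\binom{2q}q\sqrt{2q+1}\big)^{-1}\ge4^{-q}$. Orthogonality gives
$$\mathrm E[h(x)^2\mid T,a]\ge(\beta/4)^{2l}\sum_{\operatorname{supp}\alpha\subseteq T}c_\alpha^2 .$$
Since $\mathbf 1^\top x\le2k$, it follows that $\gamma_l\ge q_0(\beta/8k)^{2l}$. Now apply Proposition 1(i) and Theorem 2. ∎

## D. Proof of Proposition 1

### The spectral probe

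We use Theorem 2.1 of Le et al. (2017). Consider a graph on $N$ nodes with independent edges, and let $\bar d=N\max p_{uv}$. With probability at least $1-1/N$, deleting the edges at any set of at most $10N/\bar d$ nodes leaves an adjacency matrix $A'$ with $\|A'-\mathrm EA\|_2\le C(\sqrt{\bar d}+\sqrt{d'})$. Here $d'$ is the remaining maximum degree.

Take $n_1=\lfloor n/2\rfloor$, and condition on the membership matrix $M\in\mathbb R^{k\times n_1}$ of $\mathcal S_1$. In the graph on $\mathcal S_1$, delete the edges at nodes of degree above $2d$. Such a node has more than $d$ neighbors of larger index, or more than $d$ of smaller index. The number of nodes of either kind is a sum of independent indicators, each of mean at most $e^{-d/6}\le 3/d$. By Chebyshev's inequality, both numbers are at most $5n_1/d$ with probability $1-O(1/n)$. Hence $\|A'-\rho M^\top BM\|_2=O(\sqrt d)$.

With probability $1-O(1/(n\gamma_1^2))$ we have $MM^\top\succeq n_1\gamma_1I/2$. The nonzero singular values of $\rho M^\top BM$ are then at least $d\,\sigma_{\min}(B)\gamma_1/6$. Let $\hat U$ hold the $k$ leading singular vectors of $A'$. By Davis–Kahan and the assumption on $d$, the principal angles between the ranges of $\hat U$ and $M^\top$ have sine at most $1/2$.

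Let $\phi(u)$ be $\sqrt{n_1/k}$ times row $u$ of $\hat U$. Then $\Xi=(n_1k)^{-1/2}\hat U^\top M^\top B$ has the stated strength.

### The path probe

Take disjoint blocks $\mathcal L_1,\dots,\mathcal L_k=\mathcal S_1$ of size $n_1=\lfloor n/(2k)\rfloor$, and put the remaining nodes in $\mathcal S_0$. Set $\phi_1=1$ on $\mathcal L_1$, and
$$\phi_{l+1}(u)=\Big(1,\ \frac1{\rho n_1}\sum_{w\in\mathcal L_l}A_{uw}\phi_l(w)\Big)\in\mathbb R^{l+1}\qquad(u\in\mathcal L_{l+1}).$$
Let $H_l$ and $s_l$ be the averages of $m_u\phi_l(u)^\top$ and $\|\phi_l(u)\|^2$ over $\mathcal L_l$. Given the earlier blocks, the pairs $(m_u,\phi_{l+1}(u))$ are i.i.d., with
$$\mathrm E[m_u\phi_{l+1}(u)^\top]=[\Sigma\mathbf 1,\ \Sigma BH_l],\qquad \mathrm E\|\phi_{l+1}(u)\|^2\le1+s_l+\frac{s_l}{\rho n_1}.$$
By induction, $s_k=O_P(1)$ and
$$H_k=[\Sigma\mathbf 1,\ \Sigma B\Sigma\mathbf 1,\ \dots,\ (\Sigma B)^{k-1}\Sigma\mathbf 1]+O_P(n^{-1/2}),$$
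uniformly over models and over $d\ge d_0$. The probe $\phi_k/\sqrt{s_k}$ has $\Xi=H_k^\top B/\sqrt{s_k}$. Invertibility of the limiting matrix is an open condition, so $1/\sigma=O_P(1)$ uniformly nearby.

The determinant of the limiting matrix is a polynomial in $B$. It is nonzero at $B=\Sigma^{-1/2}D\Sigma^{-1/2}$ whenever $D$ is symmetric, has distinct eigenvalues, and has no eigenvector orthogonal to $\Sigma^{1/2}\mathbf 1$. It is therefore nonzero almost everywhere.

### The general probe

Weak recovery provides a procedure that succeeds with constant probability under one model. We turn it into a short list that succeeds with high probability under all nearby models, and then select from the list using fresh nodes.

Fix $d_1\in(d^*,d_0)$ and let $N=n_1=\lceil nd_1/d_0\rceil$. Split the other nodes evenly into $\mathcal S_0$ and $\mathcal S_2$. Thin the edges that avoid $\mathcal S_0$, so that $\rho$ is replaced there by $\rho_1=d_1/N\le\rho$.

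There is $c\in(0,1)$ with $\Omega_N(d_1)\ge c$ for all large $N$. Fix a finite $c/8$-net of the unit sphere. For each $a$ in it, take a maximizing map $\psi^a$. Let $(\tilde m,\tilde A)$ be a sample on $\mathcal S_1$ from the central model $(B,\mu)$. The event
$$\mathcal A_a=\Big\{\Big|\frac1N\sum_u\psi^a_u(\tilde A)\,a^\top\tilde m_u\Big|\ge c/2\Big\}$$
has probability at least $c/2$.

**Step 1: a typical sample is near $\mathcal A_a$.** This is a blowing-up argument in the sense of Ahlswede et al. (1976). Let $D$ be the least number of memberships and node pairs that must be changed to enter $\mathcal A_a$. Generate the edges from independent uniform variables.

Resampling one of these variables changes $D$ by at most one, and does so with probability at most $2\rho_1$. Resampling a membership changes $D$ by at most one plus the number of incident uniform variables below $\rho_1$. The Efron–Stein inequality gives $\operatorname{Var}D=O(N)$. Since $\Pr(D=0)\ge c/2$, we get $\mathrm ED=O(\sqrt N)$. Thus $D\le N^{2/3}$ with probability $1-o(1)$.

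**Step 2: a short list.** Let the actual sample $(m,A)$ on $\mathcal S_1$ come from an $\varepsilon$-close model $(B',\mu')$. Couple the memberships independently over nodes, with $\mathrm E\|m_u-\tilde m_u\|\le\varepsilon$. For each pair, the two edge probabilities satisfy $p,\tilde p\le\rho_1$ and $\mathrm E|p-\tilde p|\le(2k+1)\varepsilon\rho_1$.

The estimator draws an independent Erdős–Rényi graph $A^\circ$ with edge probability $\rho_1$. In the analysis we construct $\tilde A$ pair by pair:

- If $\tilde p\le p$, keep an edge of $A$ with probability $\tilde p/p$.
- If $\tilde p>p$, keep an edge of $A$, and add an edge of $A^\circ\setminus A$ with probability $(\tilde p-p)/((1-p)\rho_1)\le1$.

Then $(\tilde m,\tilde A)$ has the central law, and $\tilde A$ differs from $A$ only within $A\cup A^\circ$. The number of differences and the size of $A\cup A^\circ$ both have variance $O(N)$. With probability $1-o(1)$, they are at most $3kd_1\varepsilon N$ and $2d_1N$ respectively, and the average of $\|m_u-\tilde m_u\|$ is at most $2\varepsilon$.

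Let $\mathcal L$ be the list of all vectors $\psi^a(A'')$, where $a$ is in the net and $A''$ is obtained from $A$ by flipping at most $3kd_1\varepsilon N$ pairs of $A\cup A^\circ$ and then at most $N^{2/3}$ further pairs. On the event above,
$$\log|\mathcal L|\le O(\varepsilon\log(1/\varepsilon))\,N+o(N).$$

Put $h(\psi)=N^{-1}\sum_u\psi_um_u$, so that $\|h(\psi)\|\le1$, and take $\varepsilon\le c/16$. By Step 1, each net point $a$ has some $\psi\in\mathcal L$ with $|a^\top h(\psi)|\ge c/4$. Every unit vector $a$ therefore has one with $|a^\top h(\psi)|\ge c/8$.

Choose $\psi_1,\dots,\psi_k$ successively, each time with $a$ orthogonal to the preceding vectors $h(\psi_l)$. Then $|\det[h(\psi_1),\dots,h(\psi_k)]|\ge(c/8)^k$. So one of the $|\mathcal L|^k$ candidate probes $k^{-1/2}(\psi_1,\dots,\psi_k)$ has strength at least some $\sigma_0>0$, which does not depend on small $\varepsilon$.

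**Step 3: selection.** Let $\Sigma'$ be the second moment of $\mu'$. For small $\varepsilon$ we have $\gamma_1I/2\preceq\Sigma'\preceq I$. Put $\tau=\sigma_0^2\gamma_1/8$.

For each candidate, average its 2-star matrices over the centers in $\mathcal S_2$, counting as zero any center with more than $D_0$ neighbors in $\mathcal S_1$. A 2-star matrix has norm at most $(\deg/d_1)^2$, and the degree is stochastically at most $\mathrm{Bin}(N,d_1/N)$. By Lemma 1, a large constant $D_0$ therefore puts the mean within $\tau/2$ of $\Xi\Sigma'\Xi^\top$.

By Hoeffding's inequality, the average is within $\tau$ of that matrix except with probability $e^{-c_1n}$, where $c_1>0$ does not depend on $\varepsilon$. Take $\varepsilon$ so small that $|\mathcal L|^k\le e^{c_1n/2}$. Select the candidate whose average has the largest least eigenvalue. With probability $1-o(1)$, it satisfies
$$\sigma^2\ge\lambda_{\min}(\Xi\Sigma'\Xi^\top)\ge\sigma_0^2\gamma_1/2-2\tau=\sigma_0^2\gamma_1/4 .$$
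All these bounds are uniform over $\varepsilon$-close models and over $d\ge d_0$. ∎

## E. Proof of Theorem 3

Choose $b>0$ so that the entries of $B$ lie in $[2b,1-2b]$. For $B'$ close enough to $B$, relabelling cannot reduce $\|B'-B\|$. We use the two-point principle: if two models have graph laws within total variation distance $\eta$, then under one of them any estimator errs by at least half the distance between their matrices, with probability at least $(1-\eta)/2$.

### Parts (a) and (d)

For fixed $\mathcal K$, the quantities $\gamma_1$ and $\gamma_k$ are Lipschitz in $W_1$. They are therefore bounded below on a small $\mathcal N_\varepsilon$. Proposition 1(iii) and Theorem 2 with $r=k$ give the upper bound in (a), since $F_k=F$.

For optimality, compare $B$ with $(1+h)B$, where $h=c(nd)^{-1/2}$. Given the memberships, the Kullback–Leibler divergence is $O(n^2\rho h^2)=O(c^2)$. The two submatrices on $F$ differ by at least $h\|B_F\|$ under any relabelling. Take $c$ small.

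For (d), consider a probe that has strength at least $\sigma_0>0$ with probability at least $1/2$. On that event, every unit vector $a$ satisfies
$$\Big\|\frac1{n_1}\sum_u\phi(u)\,a^\top m_u\Big\|=\|\Xi B^{-1}a\|\ge\sigma_0/k .$$
So some coordinate of $\phi$ has correlation at least $\sigma_0k^{-3/2}$ in absolute value. Clipping this coordinate at $\pm2k^{3/2}/\sigma_0$ loses at most half of that, because its mean square is at most one. Choosing a coordinate at random, then clipping, rescaling and extending by zero, shows that $\liminf_n\Omega_n(d)>0$. Parts (i) and (ii) of Proposition 1 now give (d).

### Part (b)

**Two laws with matching moments.** Put
$$L=\lceil\log n\rceil+3,\qquad w=\min\Big\{1,\ b\sqrt{L/(e^3d)}\Big\},\qquad t=w\sin^2\frac\pi{4L}.$$
Then $w/(4L^2)\le t\le1/L^2$.

The Fejér kernel $\Phi(\vartheta)=\sin^2(L\vartheta/2)/(L\sin^2(\vartheta/2))$ is a nonnegative trigonometric polynomial of degree $L-1$ and mean one. For $0\le l<4L$ let $\vartheta_l=\pi l/(2L)$, and place mass $\Phi(\vartheta_l)/(2L)$ at $w\sin^2(\vartheta_l/2)$. The odd indices define a measure $\nu_0$, and the even indices a measure $\nu_1$.

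Each parity class consists of $2L$ equally spaced angles, and so averages trigonometric polynomials of degree below $2L$ exactly. Thus $\nu_0$ and $\nu_1$ are probability measures with equal moments through degree $L$. The measure $\nu_0$ is supported on $[t,w]$, with $\nu_0(\{t\})\ge8/\pi^2>1/2$. Also $\nu_1(\{0\})=1/2$.

**Two models.** Let $z(x)=e_i+(x-t)(e_j-e_i)$. With $V$ as in (3), we have $z(t)=e_i$ and $z(0)=Ve_i$. Put $\varepsilon'=\min\{\varepsilon,1\}/4$ and
$$\pi_a=(1-\varepsilon')\mu+\frac{\varepsilon'}k\Big(\sum_{l\ne i}\delta_{e_l}+z_\#\nu_a\Big),\qquad a=0,1,$$
where $\#$ denotes the image measure. The two models are $(B,\pi_0)$ and $(B^{(t)},V^{-1}_\#\pi_1)$.

The map $V^{-1}$ transfers a fraction $t/(1+t)$ of coordinate $i$ to coordinate $j$. Because $j$ dominates $i$, it keeps all supports in $\mathcal K$, and it maps each maximal face injectively into itself. For $x\in[0,w]$, the point $V^{-1}z(x)$ lies on the edge $[e_i,e_j]$, and $\{i,j\}\in\mathcal K$. Both models are therefore regular with complex $\mathcal K$, and both lie in $\mathcal N_\varepsilon$ for large $n$. In each, every vertex of $\Delta$ has mass at least $\varepsilon'/(2k)$.

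**Indistinguishability.** The two graphs can be generated with the same matrix $B$ from positions $z_u$ drawn from $\pi_0$ or $\pi_1$. All positions lie in $V\Delta\supseteq\Delta$. For large $n$, the bilinear form of $B$ takes values in $[b,1-b]$ on $V\Delta$.

Switch the nodes from $\pi_0$ to $\pi_1$ one at a time. Given the other positions, only the law of the edges at the switched node changes. It suffices to compare the positions $z(x)$ with $x\sim\nu_0$ and with $x\sim\nu_1$.

At position $z(x)$, the edges $A_u$ at this node are independent with probabilities $p_u+x\eta_u$, where $p_u\in[\rho b,1-b]$ and $|\eta_u|\le\rho$. Their likelihood ratio against $x=0$ is
$$\prod_u\Big(1+x\eta_u\frac{A_u-p_u}{p_u(1-p_u)}\Big),\qquad\text{where}\quad\sum_u\frac{\eta_u^2}{p_u(1-p_u)}\le\frac d{b^2}.$$
Expand the product and integrate against $\nu_0-\nu_1$. The terms of degree at most $L$ in $x$ vanish. The remaining terms are orthogonal under the law at $x=0$, so the squared $L^2$ norm of the result is at most
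$$\sum_{q>L}\frac{(w^2d/b^2)^q}{q!}\le\sum_{q>L}e^{-2q}\le e^{-2L}.$$
Each switch thus costs at most $e^{-L}$ in total variation. The total is at most $ne^{-L}\le e^{-3}<0.1$.

### Part (c)

Fix $d<d_1<d^*$ and $h>0$. Put $\rho_1=d_1/n$ and $\tau=d/d_1$. Pass to a subsequence on which $\Omega_n(d_1)\to0$. Let $a=a_n$ be a minimizing unit vector, and put $f_u=a^\top m_u\in[-1,1]$. For $0\le s\le h/\sqrt n$, let $\mathrm E_s$ refer to the model $(B+saa^\top,\mu)$ at degree $d_1$. We show that the two endpoint models become indistinguishable at degree $d$.

**Weak recovery fails along the path.** The likelihood ratio of the memberships and graph at $s$, against $s=0$, has second moment at most $\exp(d_1h^2/b^2)$. By Cauchy–Schwarz, $\max_\psi\mathrm E_s|\langle\psi(A),f\rangle|=o(n)$ uniformly in $s$. A posterior sample $f'$ of $f$ given $A$ is a randomized choice of $\psi$. Therefore
$$\mathrm E_s\big\|\mathrm E_s[ff^\top\mid A]\big\|^2=\mathrm E_s\langle f,f'\rangle^2\le n\,\mathrm E_s|\langle f,f'\rangle|=o(n^2). \tag{6}$$

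**Thinning smooths every test.** Let $g$ be a $[0,1]$-valued test for graphs of degree $d$. Let $\tilde g(A)$ be its expected value after each edge of $A$ is kept with probability $\tau$. Let $\Gamma_{uv}(A)$ be the change in $\tilde g$ when the pair $uv$ is switched from absent to present, and put $\Gamma_{uu}=0$.

Condition on the memberships, and expand $g$ in products of standardized edge indicators. The conditional expectation of a standardized thinned indicator is the standardized original indicator times a factor whose square is $\tau(1-p)/(1-\tau p)\le\tau$. Parseval's identity gives
$$\sum_{u<v}p_{uv}(1-p_{uv})\,\mathrm E_s[\Gamma_{uv}^2\mid m_1,\dots,m_n]\le\max_{q\ge1}q\tau^q\le\frac1{1-\tau}.$$
Since $p_{uv}(1-p_{uv})\ge\rho_1b^2$, we have $\mathrm E_s\|\Gamma\|^2=O(n)$, uniformly in $g$ and $s$.

**Conclusion.** Given the memberships, the expectation of $\tilde g$ is affine in each edge probability, and $\partial p_{uv}/\partial s=\rho_1f_uf_v$. As $\Gamma$ is a function of $A$ alone, Cauchy–Schwarz and (6) give
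$$\Big|\frac{\partial}{\partial s}\mathrm E_s\tilde g\Big|=\frac{\rho_1}2\Big|\mathrm E_s\big\langle\Gamma,\mathrm E_s[ff^\top\mid A]\big\rangle\Big|=O(n^{-1})\cdot O(n^{1/2})\cdot o(n)=o(\sqrt n).$$
Integrate over $0\le s\le h/\sqrt n$. At degree $d$, the graph laws for $B$ and $B+hn^{-1/2}aa^\top$ are then at total variation distance $o(1)$ along the subsequence. Their matrices are $h/\sqrt n$ apart, and $h$ is arbitrary. No estimator can therefore have error $O_P(n^{-1/2})$ uniformly.

The final assertion of the theorem follows from (a), (b) and (c). ∎
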